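\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bayes}{\varepsilon_{\mathrm{Bayes}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dif}{\,\mathrm{d}}

\title{The Sample Complexity of Multiclass Bayes-Error Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how accurately the Bayes error rate (BER) of an $m$-class
problem can be estimated from $n$ labeled samples. For features with $k$
possible values, the minimax error is of order $\min\{1,\sqrt{k/(n\log k)}\}$.
For densities of Nikolskii smoothness $\beta$ in $d$ dimensions, it is of order
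$(n\log n)^{-\beta/(2\beta+d)}$. The constants in both results are independent
of $m$. Hence, with any number of classes, the BER can be estimated from
logarithmically fewer samples than are needed to train a classifier to the same
accuracy. The estimator compares the largest class probability with a threshold
by testing whether a random walk is transient. We then consider arbitrary
misclassification costs. For every cost matrix and $k/\log k\le n\le k\log k$,
we express the minimax error through the polynomial approximation errors of the
Bayes envelope, up to universal constants and an additive $k^{-1/3}$. This
formula shows that general costs can remove the logarithmic saving entirely.
\end{abstract}

\section{Introduction}
The Bayes error rate (BER) tells us how much of a classifier's error is
unavoidable \cite{dgl}. Consider a feature $X$ and a label
$Y\in\{1,\ldots,m\}$, with priors $\pi_y$ and class-conditional densities $p_y$.
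Writing $f_y=\pi_yp_y$, we have
\begin{equation}\label{eq:ber}
\Bayes=1-\int\max_{y}f_y(x)\dif x,
\end{equation}
with a sum in place of the integral when $X$ is discrete. The functions $f_y$
are unknown in applications, so \eqref{eq:ber} has to be inferred from data.

One approach is to train a model and evaluate it. Tavasoli Naeini et al.\
\cite{bolt} develop this approach through the BOLT loss, whose expectation
bounds the BER from above. Their optimized bound is exact for two classes. For
more classes it can have a gap, and their bias and variance bounds grow with
$m$. Two basic questions remain. How many samples are needed to determine the
multiclass BER itself? Is this number smaller than the number needed for
training? For two classes and discrete features, estimation is known to save a
logarithmic factor \cite{vv,jhw,jhfw}. Even a mild dependence on $m$ would
cancel such a saving in problems with many classes. This work shows that the
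minimax rate does not depend on $m$ at all.

\subsection{Contributions}
Our results are as follows.
\begin{enumerate}
\item For features with $k$ values, the minimax error of BER estimation is of
order $\min\{1,\sqrt{k/(n\log k)}\}$ for all $n$, $k$ and $m$, with universal
constants (Theorem~\ref{thm:finite}). The corresponding rate for training is
$\min\{1,\sqrt{k/n}\}$.
\item For continuous features, the minimax error is of order
$(n\log n)^{-\beta/(2\beta+d)}$ for every smoothness $\beta>0$, again uniformly
in $m$ (Theorem~\ref{thm:smooth}). The densities may vanish or be unbounded.
\item For every cost matrix, we characterize the minimax error of Bayes-risk
estimation in the large-alphabet range $k/\log k\le n\le k\log k$
(Theorem~\ref{thm:cost}). The constants depend neither on the matrix nor on its
size.
\item At a fixed small accuracy, the hardest $m\times m$ cost matrices with
$m\le k$ require order $k(\log m)^2/\log k$ samples (Corollary~\ref{cor:worst}).
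Thus, the independence of $m$ does not extend to general costs.
\end{enumerate}
In the first two results, the lower bounds use only two classes and follow the
standard moment-matching method. The new part is an estimator that attains them
for every $m$.

\subsection{Organization}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:ber} builds the
estimator and establishes the minimax rates for the BER. Section~\ref{sec:cost}
treats general costs, and Section~\ref{sec:conc} concludes. The longer proofs
are in the appendices.

\subsection{Notation}
We write $[m]=\{1,\ldots,m\}$ and denote the probability simplex by $\Delta_m$.
The positive and negative parts of a function or signed measure $g$ are $g^+$
and $g^-$. The total variation norm of a signed measure $\sigma$ is
$\|\sigma\|$. Logarithms are natural, and $L=\log k$ throughout. The relation
$a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.
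Constants are universal unless stated otherwise, and may change between
occurrences.

\section{Related Work}\label{sec:related}
Without assumptions on the distribution, every BER estimator can converge
arbitrarily slowly \cite{adg}. Rates therefore require a restriction such as a
finite feature alphabet or smooth densities.

\subsection{Estimating Bayes Error}
Divergence-based methods estimate bounds on the BER
\cite{berisha,sekeh,bolt}. Other methods estimate the BER directly when soft
labels are available \cite{ishida,jeong}. For ordinary labels, Noshad et al.\
\cite{noshad} state a bias of order $m/\sqrt n$ and a variance of order $m^2/n$
for sufficiently smooth densities that are bounded above and below. Our lower
bound shows that a root-$n$ rate cannot hold uniformly over the smoothness
classes considered here.

The closest results are binary. Valiant and Valiant \cite{vv} and Jiao et al.\
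\cite{jhw} obtained the rate $\sqrt{k/(n\log k)}$ for the $L_1$ distance between
two distributions on a large alphabet. Jiao et al.\ \cite{jhfw} showed that
estimating the binary BER is easier than achieving it. The rate
$(n\log n)^{-\beta/(2\beta+1)}$ was established for the $L_1$ norm in Gaussian
white noise by Han et al.\ \cite{hjm}, following Lepski et al.\ \cite{lns}. To
our knowledge, the best previous rates that hold uniformly in $m$ are those of
plug-in estimators, which have no logarithmic gain.

\subsection{Using Polynomials for Estimation}
A well-established method approximates a nonsmooth functional by a polynomial,
estimates the polynomial without bias, and proves optimality by matching moments
\cite{lns,cailow,jvhw,wuyang,hjww}. We follow this method, including its use of
pilot samples and reweighted priors. Polyanskiy and Wu \cite{pw} give a general
duality theory for such problems. Multivariate approximation is a recognized
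obstacle already for two variables \cite{jvhw,jhw}. Our problem has arbitrarily
many variables, and both the bias and the variance must be controlled
independently of their number.

For this purpose we borrow ideas from quantum query algorithms. Search with
noisy or unequally expensive queries is possible without logarithmic overhead
\cite{hmw,ambainis}. Our Lemma~\ref{lem:walk} is a classical construction
inspired by Belovs' electric-network test \cite{belovs} and by the biased walks
used for error reduction in \cite{bjy}. No quantum result is needed in the
proofs.

\section{Minimax Estimation of Bayes Error}\label{sec:ber}
We observe $n$ independent samples of $(X,Y)\sim P$. By \eqref{eq:ber}, the main
task is to estimate, locally in $x$, the largest of $m$ unknown means. The local
estimates need a small bias. Their variance may be large, because it averages
out over $x$.

\subsection{Preliminaries}
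\begin{definition}[Minimax Error]
For a family $\mathcal P$ of distributions, let
\[
R_n(\mathcal P)=\inf_T\sup_{P\in\mathcal P}\EE|T-\Bayes(P)|,
\]
where $T$ ranges over possibly randomized estimators based on $n$ samples.
\end{definition}
This quantity is nonincreasing in $n$, and we may always clip $T$ to $[0,1]$.

For upper bounds we use Poisson sampling. Retaining a
$\operatorname{Poisson}(n/2)$ number of samples gives a Poisson process with
intensity $nP/2$. More than $n$ samples are requested with probability at most
$e^{-cn}$, which adds at most $e^{-cn}$ to the error and is negligible below.
Restrictions of the process to disjoint sets are independent, as are the parts
of a random splitting. Let $T$ be the sum of a $[0,1]$-valued function over a
Poisson process, with $\EE T\le\lambda$. The cumulant formula and Bernstein's
inequality give, for $\kappa>0$,
\begin{equation}\label{eq:poisson}
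\Var T\le\lambda,\qquad \EE(T-\EE T)^4\le\lambda+3\lambda^2,\qquad
\Pr\{|T-\EE T|>2\sqrt{\kappa\lambda}+2\kappa\}\le2e^{-2\kappa}.
\end{equation}

We also use the normalized Fej\'er polynomial of degree $K\ge1$,
\[
F_K(\cos\vartheta)=
\left(\frac{\sin((K+1)\vartheta/2)}{(K+1)\sin(\vartheta/2)}\right)^2 .
\]
It is a convex combination of the Chebyshev polynomials of degrees $0,\ldots,K$.
Hence the absolute values of its coefficients sum to at most $3^K$, and on
$[-1,1]$,
\begin{equation}\label{eq:fejer}
0\le F_K\le F_K(1)=1,\qquad |F_K'|\le K^2,\qquad F_K(x)\le\frac{2}{K^2(1-x)} .
\end{equation}

The lower bounds rest on the next lemma. Its first part is a dual form of a
classical property of incomplete polynomials \cite{lorentz}.

\begin{lemma}[Annihilating measures]\label{lem:dual}
Let $c_1=10^{-3}$, and let $1\le j\le K$ be integers. In each of the following
cases there is a signed measure $\sigma$ with $\|\sigma\|=1$ and
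$\int\dif\sigma\ge1/2$ that has the stated properties.
\begin{enumerate}
\item[(a)] It is supported on $[c_1j^2/K^2,1]$, and $\int x^l\dif\sigma=0$ for
$j\le l\le K$.
\item[(b)] It is supported on $[\sqrt{c_1}/K,1]$, and $\int x^l\dif\sigma=0$ for
odd $l\in[K]$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\subsection{Testing a Maximum by a Random Walk}
Attach one infinite path per class to a common hub, and let a walk drift outward
on a path when the mean of that class exceeds a threshold. A single such class
makes the walk transient. We detect this from the return probabilities, which
are polynomials in the unknown means.

\begin{definition}[Class Walk]\label{def:walk}
Let $\mathcal Y$ be finite. For $y\in\mathcal Y$, let $u_y\ge0$, $v_y>0$ and
$s_y\ge u_y+v_y$. Let $w>0$ satisfy $w\ge\sum_yu_y$. The class walk has a hub
$o$ and states $(y,j)$ for $j\ge1$, with the convention $(y,0)=o$. Its
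transition matrix $M$ has entries
\[
M_{o,(y,1)}=\frac{u_y}{w},\qquad M_{(y,j),(y,j+1)}=\frac{u_y}{s_y},\qquad
M_{(y,j),(y,j-1)}=\frac{v_y}{s_y}\qquad(j\ge1).
\]
With the remaining probability, the walk stays where it is.
\end{definition}

\begin{lemma}[Polynomial test for transience]\label{lem:walk}
Let $\chi=F_K(M)_{o,o}$ and $\delta>0$. Then $\chi\in[0,1]$, and the following
hold.
\begin{enumerate}
\item[(a)] If $u_y-v_y\le-\delta$ for every $y$, then
$1-\chi\le\sum_ys_yu_y/(w\delta)$.
\item[(b)] If $u_y-v_y\ge\delta$ for some $y$, then $\chi\le2w/(K^2\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Discard the paths with $u_y=0$, which cannot be reached. The walk is reversible
with respect to the measure
\[
\varpi(o)=w,\qquad\varpi(y,j)=s_y(u_y/v_y)^j.
\]
Thus $M$ is a self-adjoint contraction on $\ell^2(\varpi)$. Its spectral measure
$\mu$ at $o$ is a probability measure on $[-1,1]$ with
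$(M^j)_{o,o}=\int x^j\dif\mu$. In particular, $\chi=\int F_K\dif\mu\in[0,1]$.

In case (a), the total mass of $\varpi$ is $w+W$, where
\[
W=\sum_y\frac{s_yu_y}{v_y-u_y}\le\frac1\delta\sum_ys_yu_y .
\]
The constant function is then an eigenvector in $\ell^2(\varpi)$ with eigenvalue
one. Projecting onto it gives $\chi\ge\mu(\{1\})\ge w/(w+W)\ge1-W/w$.

In case (b), the gambler's ruin formula shows that the walk leaves $o$ in its
first step and never returns with probability at least
$(u_y/w)(1-v_y/u_y)\ge\delta/w$. Hence $\sum_{j\ge0}(M^j)_{o,o}\le w/\delta$. It
follows that $\int(1-zx)^{-1}\dif\mu(x)\le w/\delta$ for $0<z<1$, and Fatou's
lemma extends this to $z=1$. The last inequality in \eqref{eq:fejer} completes
the proof.
\end{proof}

The number of paths appears in neither bound. Combining the test with a pilot
sample and integrating over the threshold gives our local estimator.

\begin{lemma}[Estimating a maximum with small bias]\label{lem:cell}
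Let $k\ge2$ and $N\ge1/L$. Let $g_1,\ldots,g_m$ be known measurable functions
with $\sum_y|g_y|\le1$. Suppose we observe two independent Poisson processes
with the same unknown finite intensity $\nu$. Put
\[
\theta_y=\int g_y\dif\nu,\qquad \Theta=\max\{0,\theta_1,\ldots,\theta_m\},\qquad
\Lambda=\sum_y\int|g_y|\dif\nu .
\]
There is an estimator $\widehat\Theta$ such that, whenever $\Lambda\le kN$,
\[
|\EE\widehat\Theta-\Theta|\lesssim\frac{N+\Lambda}{\sqrt{NL}},\qquad
\Var\widehat\Theta\lesssim\sqrt k\,(N+\Lambda).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cell}.
\end{proof}

\subsection{Estimating BER on Finite Alphabets}
We now add up the local estimates. Allowing signed functions $g_y$ will let us
use the same result for continuous features.

\begin{theorem}[Sum of maxima]\label{thm:sum}
Let $B_1,\ldots,B_k$, $k\ge2$, be a known measurable partition of the sample
space, and let $g_1,\ldots,g_m$ be known measurable functions with
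$\sum_y|g_y|\le1$. Define
\[
S(P)=\sum_{i=1}^k\max\Bigl\{0,\ \max_{y\in[m]}\int_{B_i}g_y\dif P\Bigr\}.
\]
There is an estimator based on $n$ samples with
$\EE|\widehat S-S(P)|\lesssim\sqrt{k/(n\log k)}$ for every $P$.
\end{theorem}
\begin{proof}
Let $N=n/(4k)$. Since $S\in[0,1]$, the claim is trivial if $N<1/L$. Otherwise,
form two Poisson processes with intensity $kNP$ and apply Lemma~\ref{lem:cell}
in each $B_i$. The resulting estimates are independent, and
$\sum_i\Lambda_i\le kN$. Their sum, divided by $kN$, estimates $S$ with bias
$\lesssim(NL)^{-1/2}$ and standard deviation
$\lesssim k^{-1/4}N^{-1/2}\lesssim(NL)^{-1/2}$.
\end{proof}

\begin{theorem}[Minimax rate on finite alphabets]\label{thm:finite}
Let $\mathcal P_{k,m}$ be the set of all distributions on $[k]\times[m]$. For
all $k,m\ge2$ and $n\ge1$,
\[
R_n(\mathcal P_{k,m})\asymp\min\left\{1,\sqrt{\frac{k}{n\log k}}\right\}.
\]
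\end{theorem}
\begin{proof}
For the upper bound, take $B_i=\{X=i\}$ and $g_y=\ind{Y=y}$ in
Theorem~\ref{thm:sum}, so that $S=1-\Bayes$. The lower bound is proved in
Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Comparison with training]
Every training algorithm has worst-case expected excess error
$\gtrsim\min\{1,\sqrt{k/n}\}$, already for two classes \cite[Ch.~14]{dgl}. The
same limit applies to the gap between the population BOLT risk of a trained
model and the BER. Indeed, the BOLT loss is affine in the scores and dominates a
$0$-$1$ loss at endpoint scores \cite{bolt}. By random rounding, its expectation
is at least the error of a randomized classifier. Accuracy $\epsilon$ therefore
costs at least order $k/\epsilon^2$ samples by this route, whereas
$k/(\epsilon^2\log k)$ is the order needed for estimation.
\end{remark}

\subsection{Extension to Continuous Features}
Let $X$ take values in the torus $[0,1)^d$. This setting includes smooth
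densities on $\mathbb R^d$ that are supported in the unit cube. Write
$\nabla_vf(x)=f(x+v)-f(x)$.

\begin{definition}[Nikolskii Class]
For $\beta,H>0$ and $q=\lfloor\beta\rfloor+1$, let $\mathcal N_{d,m}(\beta,H)$
consist of the $m$-class distributions that satisfy
\[
\sum_{y=1}^m\|\nabla_v^qf_y\|_1\le H|v|^\beta\qquad\text{for all }v\in\mathbb R^d .
\]
\end{definition}
Since $f_y=\pi_yp_y$, this bounds the \emph{average} smoothness of the
class-conditional densities. In particular, it holds for arbitrary $m$ and
arbitrary priors when all $p_y$ lie in a suitable fixed $\beta$-H\"older ball.

\begin{theorem}[Minimax rate for smooth densities]\label{thm:smooth}
For all $m,n\ge2$,
\[
R_n\bigl(\mathcal N_{d,m}(\beta,H)\bigr)\asymp(n\log n)^{-\beta/(2\beta+d)},
\]
where the constants depend only on $\beta$, $d$ and $H$.
\end{theorem}
\begin{proof}
Fix an integer $J\ge2$, and put $k=J^d$ and $h=1/(qJ)$. Define
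\[
W=\sum_{j=1}^q(-1)^{j+1}\binom qj j^{-d}\,\mathbf 1_{[0,j)^d},\qquad
f^h_y(x)=\int W(z)f_y(x+hz)\dif z .
\]
Then $|W|\le2^q$ and $f_y-f_y^h=(-1)^q\int_{[0,1)^d}\nabla^q_{hz}f_y\dif z$.
Consequently, $V_h=\int\max\{0,\max_yf^h_y\}$ satisfies
\[
|V_h-(1-\Bayes)|\le\sum_y\|f_y-f_y^h\|_1\le H(\sqrt d\,h)^\beta .
\]

For an offset $x\in[0,1/J)^d$, let $x_1,\ldots,x_k$ be the points of the grid
$x+J^{-1}\mathbb Z^d$ on the torus. The sets $B_i=\{X\in x_i+[0,1/J)^d\}$ form a
partition. On $B_i$, set $g_y=2^{-q}W((X-x_i)/h)\ind{Y=y}$. Then
$\int_{B_i}g_y\dif P=2^{-q}h^df_y^h(x_i)$. The functional $S$ of
Theorem~\ref{thm:sum}, averaged over the offset, therefore equals
$2^{-q}q^{-d}V_h$. Averaging and rescaling the corresponding estimators yields
\[
R_n\lesssim J^{-\beta}+\sqrt{\frac{J^d}{n\log J}} .
\]
The choice $J=1+\lceil(n\log n)^{1/(2\beta+d)}\rceil$ gives the upper bound. The
lower bound is proved in Appendix~\ref{app:lower}.
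\end{proof}

\section{Bayes Risk under Arbitrary Costs}\label{sec:cost}
We return to $X\in[k]$. Let $\ell(a,y)\in[0,1]$ be the cost of decision $a$,
taken from a finite set, when the label is $y$. This covers unequal error costs,
reject options, top-$j$ error and structured prediction.

\subsection{Characterization of the Minimax Error}
The Bayes envelope and the Bayes risk are
\[
\varphi(\eta)=\min_a\sum_y\eta_y\ell(a,y)\quad(\eta\in\Delta_m),\qquad
B_\ell(P)=\sum_{x=1}^kP(X=x)\,\varphi(P_{Y|X=x}).
\]
Let $R_n(\ell,k)$ be the minimax expected absolute error for estimating $B_\ell$
over $\mathcal P_{k,m}$.

\begin{definition}[Approximation Profile]
Let $E_j$ be the error of the best uniform approximation of $\varphi$ on
$\Delta_m$ by a polynomial of total degree at most $j$. For real $D\ge1$, define
\[
\omega_\ell(D)=\max_{j\in\mathbb N,\ 1\le j\le D}\,(j/D)^2E_j .
\]
\end{definition}

\begin{theorem}[Minimax error for every cost matrix]\label{thm:cost}
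Let $k/\log k\le n\le k\log k$ and $D=\sqrt{(n\log k)/k}$. For every cost matrix
$\ell$, with any numbers of classes and decisions,
\[
R_n(\ell,k)+k^{-1/3}\asymp\omega_\ell(D)+k^{-1/3}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

The formula has a direct interpretation. At feature values whose expected count
is about $j^2/L$, the data give access to polynomials of degree about $j$ in the
posterior. Such values can carry a fraction $(j/D)^2$ of the total probability,
and the error on this fraction is about $E_j$.

\subsection{Dependence on the Number of Classes}
At fixed accuracy, Theorem~\ref{thm:finite} requires order $k/\log k$ samples
for the $0$-$1$ loss, whatever the value of $m$. Other costs behave differently.

\begin{corollary}[Hardest cost matrices]\label{cor:worst}
Let $n^\star(k,m,\epsilon)$ be the least $n$ such that $R_n(\ell,k)\le\epsilon$
for every $\ell$ with at most $m$ classes and at most $m$ decisions. There is a
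universal $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$,
$k\ge k_0(\epsilon)$ and $4\le m\le k$,
\[
n^\star(k,m,\epsilon)\asymp\frac{k(\log m)^2}{\log k},
\]
with constants depending only on $\epsilon$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:worst}.
\end{proof}

Empirical risk minimization learns a near-optimal decision rule from order
$k\log m$ samples. Relative to this number, estimation saves a factor
$\log k/\log m$ in the worst case. The saving disappears when $m$ is a fixed
power of $k$.

\begin{remark}[Sharpness of the range]\label{rem:range}
The upper limit $k\log k$ in Theorem~\ref{thm:cost} cannot be increased by an
unbounded factor. This is shown at the end of Appendix~\ref{app:worst}.
\end{remark}

\section{Conclusions}\label{sec:conc}
We determined the minimax rate for estimating the multiclass BER on finite
alphabets and over Nikolskii classes. In both settings, arbitrarily many classes
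are no harder than two, up to a constant factor. For general costs and large
alphabets, the minimax error is governed by the polynomial approximation errors
of the Bayes envelope. Our estimators use the value of $k$ or $\beta$, and we
have neither optimized their constants nor tested them numerically. Adaptation
to unknown smoothness and a characterization for general costs beyond
$n=k\log k$ are left for future work.

\appendices

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Put $x_0=c_1j^2/K^2$. We claim that every polynomial $g$ of degree at most $K$
that is divisible by $x^j$ satisfies
\begin{equation}\label{eq:incomplete}
|g(x_0)|\le A/10,\qquad A=\max_{[x_0,1]}|g| .
\end{equation}
A polynomial of degree at most $K$ that is bounded by $A$ on $[-1,1]$ is bounded
by $A\max_\pm|z\pm\sqrt{z^2-1}|^K$ at $z\in\mathbb C$ (Bernstein's lemma,
\cite[Ch.~4]{dl}). If $|z+1|\le\delta\le1$, this is at most
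$Ae^{3K\sqrt\delta}$. The increasing affine map from $[x_0,1]$ onto $[-1,1]$
sends the circle $|x|=20x_0$ to within $49x_0$ of $-1$. On this circle we thus
have $|g|\le Ae^{21\sqrt{c_1}j}\le2^jA$. The maximum principle for $g(x)/x^j$
gives $|g(x_0)|\le10^{-j}A$, which proves \eqref{eq:incomplete}.

By \eqref{eq:incomplete}, the distance in $C[x_0,1]$ from the constant $1$ to
the span of $x^j,\ldots,x^K$ is at least $1/2$. The Hahn--Banach and Riesz
theorems give (a).

For (b), suppose that an odd polynomial $g$ of degree at most $K$ satisfies
$|g-1|<1/2$ on $[\sqrt{c_1}/K,1]$. Then $g(\sqrt x)^2$ is a polynomial of degree
at most $K$ that vanishes at zero and takes values in $(1/4,9/4)$ on
$[c_1/K^2,1]$. This contradicts \eqref{eq:incomplete} with $j=1$. The same
duality argument now gives (b). \hfill\qedsymbol

\section{Proof of Lemma~\ref{lem:cell}}\label{app:cell}
Set
\[
K=\lceil L/100\rceil,\qquad\kappa=10L,\qquad\rho=\sqrt{N/L},\qquad
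\Gamma=\rho+\frac{\Lambda}{L\rho}=\frac{N+\Lambda}{\sqrt{NL}} .
\]
Then $K\le\kappa$, $K\asymp L$ and $\rho\ge1/L$. Write
$\theta_y^\pm=\int g_y^\pm\dif\nu$ and $\lambda_y=\theta_y^++\theta_y^-$.

\emph{Step 1: Pilot estimates.}
Let $\hat\theta_y^\pm$ be the sum of $g_y^\pm$ over the first process. Put
$\hat\theta_y=\hat\theta^+_y-\hat\theta^-_y$,
$\hat\lambda_y=\hat\theta^+_y+\hat\theta^-_y$ and
$\hat\Lambda=\sum_y\hat\lambda_y$. Define a deterministic radius and an
observable radius by
\[
e_y=2\sqrt{\kappa\lambda_y}+2\kappa+\rho/16,\qquad
r_y=4\sqrt{\kappa\hat\lambda_y}+12\kappa+\rho/8 .
\]
Let $\mathcal G$ be the event that $|\hat\theta_y^\pm-\theta_y^\pm|\le e_y$ for
all $y$ and both signs, and that
$|\hat\Lambda-\Lambda|\le2\sqrt{\kappa\Lambda}+2\kappa$.

We bound $\Pr(\mathcal G^c)$ without a factor of $m$. Let $T=\hat\theta_y^\pm$
and $A=\{|T-\EE T|>2\sqrt{\kappa\lambda_y}+2\kappa\}$. If $\lambda_y<1$, then
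$A$ implies $T>2\kappa$, and
$\EE(e^T-1)\le e^{(e-1)\lambda_y}-1\lesssim\lambda_y$. Together with
\eqref{eq:poisson}, this gives $\Pr(A)\lesssim\min\{1,\lambda_y\}e^{-2\kappa}$
for every $\lambda_y$. The Cauchy--Schwarz inequality and the fourth-moment
bound yield $\EE[(T-\EE T)^2\mathbf 1_A]\lesssim\lambda_ye^{-\kappa}$. Hence
$\Pr\{|T-\EE T|>e_y\}\lesssim\lambda_ye^{-\kappa}/\rho^2$. Summing over $y$ and
using $\Lambda/\rho^2\le kL$, we obtain
\begin{equation}\label{eq:bad}
\Pr(\mathcal G^c)\lesssim e^{-\kappa}(1+\Lambda/\rho^2)\lesssim k^{-8}.
\end{equation}

In the rest of this step and in Steps 2--4, we condition on the first process,
and all bounds are asserted on $\mathcal G$. On this event,
$\hat\Lambda+L\asymp\Lambda+L$ and $|\hat\lambda_y-\lambda_y|\le2e_y$. Since
$2\sqrt{2\kappa e_y}\le e_y/2+4\kappa$, we have
$e_y\le2\sqrt{\kappa\hat\lambda_y}+e_y/2+6\kappa+\rho/16$, which says that
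\begin{equation}\label{eq:er}
e_y\le r_y .
\end{equation}
If $4r_y>\rho$, then
$r_y/2\le4\sqrt{\kappa\lambda_y}+4\sqrt{2\kappa r_y}+12\kappa$. Therefore,
\begin{equation}\label{eq:rsmall}
4r_y>\rho\quad\Longrightarrow\quad r_y\lesssim\sqrt{L\lambda_y}+L .
\end{equation}

\emph{Step 2: A walk for each threshold.}
Define
\[
b=\max\{0,\max_y(\hat\theta_y-2r_y)\},\qquad
b'=\max_y(\hat\theta_y+2r_y),\qquad I=(b+\rho,\,b'),
\]
where $I$ may be empty. By \eqref{eq:er}, $b\le\Theta\le\max\{0,b'\}$, so
\begin{equation}\label{eq:layer}
0\le\Theta-b-\int_I\ind{t<\Theta}\dif t\le\rho .
\end{equation}
For $t\in I$, let $\mathcal Y_t=\{y:\hat\theta_y+2r_y>t\}$. This set contains
every $y$ with $\theta_y>t$. Each $y\in\mathcal Y_t$ satisfies
$\hat\theta_y-2r_y+\rho<t<\hat\theta_y+2r_y$. Hence $4r_y>\rho$ and
$|\theta_y-t|\le4r_y$. For these classes, put
\begin{equation}\label{eq:rates}
a_y=\max\{0,\hat\theta_y^+-6r_y\},\qquad u_y=\theta_y^+-a_y,\qquad
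v_y=\theta_y^-+t-a_y,\qquad s_y=20r_y .
\end{equation}
Then $u_y-v_y=\theta_y-t$. If $a_y>0$, we have $5r_y\le u_y\le7r_y$, and thus
$v_y\ge r_y$. If $a_y=0$, we have $u_y=\theta_y^+\le7r_y$ and $v_y\ge t>0$. In
both cases,
\[
0\le u_y\le\min\{\lambda_y,7r_y\},\qquad0<v_y\le11r_y .
\]
By \eqref{eq:rsmall}, $s_yu_y\lesssim r_y^2\lesssim L\lambda_y$ when
$\lambda_y\ge L$, and $s_yu_y\lesssim r_y\lambda_y\lesssim L\lambda_y$ when
$\lambda_y<L$. Also, $s_y\gtrsim\rho+L$. It follows that
\begin{equation}\label{eq:sums}
\sum_{y\in\mathcal Y_t}s_yu_y\lesssim L\Lambda,\qquad
\sum_{y\in\mathcal Y_t}u_y\lesssim\frac{L\Lambda}{\rho+L}.
\end{equation}
Choose the observable hub weight
\[
w=L^2\rho+C\,\frac{L(\hat\Lambda+L)}{\rho+L},
\]
with a universal $C$ large enough that $w\ge\sum_{y\in\mathcal Y_t}u_y$. Then
\begin{equation}\label{eq:w}
L\le L^2\rho\le w\lesssim L^2\Gamma .
\end{equation}
These parameters satisfy Definition~\ref{def:walk}. Let $M(t)$ be the resulting
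matrix and $\chi(t)=F_K(M(t))_{o,o}$.

\emph{Step 3: Approximation error.}
Apply Lemma~\ref{lem:walk} with $\delta=|t-\Theta|$. By \eqref{eq:sums} and
\eqref{eq:w},
\[
|\chi(t)-\ind{t>\Theta}|\lesssim\Gamma/|t-\Theta| .
\]
The polynomial $p(z)=3z^2-2z^3$ maps $[0,1]$ to itself, and there satisfies
$p(z)\le3z^2$ and $1-p(z)=p(1-z)$. Thus $G(t)=1-p(\chi(t))$ obeys
\[
|G(t)-\ind{t<\Theta}|\lesssim\min\{1,\Gamma^2/|t-\Theta|^2\}.
\]
Integrating and using \eqref{eq:layer} gives
\begin{equation}\label{eq:approx}
\Bigl|b+\int_IG(t)\dif t-\Theta\Bigr|\lesssim\Gamma .
\end{equation}

\emph{Step 4: Unbiased estimation.}
Split the second process into $3K$ independent blocks of intensity $\nu/(3K)$.
In each block, estimate $\theta_y^\pm$ by $3K$ times the sum of $g_y^\pm$. These
estimates are unbiased, with standard deviation at most
$\sqrt{3K\lambda_y}\le e_y\le r_y$. Substitute them for $\theta_y^\pm$ in
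\eqref{eq:rates} to obtain $\tilde u_y$ and $\tilde v_y$. The entries of $M(t)$
are affine in $(u_y,v_y)$, with observable coefficients. We thus obtain
independent matrices $M_1,\ldots,M_{3K}$ with mean $M(t)$. Their entries may be
negative, and each row has finitely many nonzero entries.

Write $\|Z\|_2=(\EE Z^2)^{1/2}$. We claim that the $\ell_1$ norm $Z$ of any
fixed row of $M_i$ satisfies $\|Z\|_2\le20$. For a row $(y,j)$, we have
$Z\le1+2(|\tilde u_y|+|\tilde v_y|)/s_y$, and the claim follows from
$\|\tilde u_y\|_2\le8r_y$ and $\|\tilde v_y\|_2\le12r_y$. For the hub row,
$Z\le1+2\sum_y|\tilde u_y|/w$, and we split this sum in two.
\begin{itemize}
\item If $a_y>0$, then $\|\tilde u_y\|_2\le u_y+r_y\le2u_y$. These terms
contribute at most $2w$ in norm.
\item If $a_y=0$, then $\tilde u_y\ge0$. The sum of these terms has mean at most
$w$. Since $\sum_yg_y^+\le1$, its variance is at most $3Kw\le30w^2$. Its norm is
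therefore at most $6w$.
\end{itemize}
This proves the claim.

By Minkowski's inequality, $\EE\|zM_i\|_1^2\le20^2\|z\|_1^2$ for every fixed,
finitely supported row vector $z$. Conditioning successively gives
$\|(M_1\cdots M_j)_{o,o}\|_2\le20^j$. Replace each $(M(t)^j)_{o,o}$ in the
expansion of $\chi(t)$ by $(M_1\cdots M_j)_{o,o}$. This gives an unbiased
estimate $\tilde\chi_1$ with $\|\tilde\chi_1\|_2\le60^K$. The other two groups
of $K$ blocks give independent copies $\tilde\chi_2$ and $\tilde\chi_3$. Define
\[
\widetilde\Theta=b+\int_I\bigl(1-3\tilde\chi_1\tilde\chi_2
+2\tilde\chi_1\tilde\chi_2\tilde\chi_3\bigr)\dif t .
\]
The integrand has mean $G(t)$, so the conditional bias of $\widetilde\Theta$ is
bounded by \eqref{eq:approx}. The integrand has second moment at most
$36\cdot60^{6K}\lesssim k^{1/4}$.

Let $\Theta_0=\max\{0,\max_y\hat\theta_y\}$. Both $|b-\Theta_0|$ and the length
of $I$ are at most $4\max_yr_y$. Moreover,
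$\max_yr_y^2\lesssim L\Lambda+L^2+\rho^2\lesssim L^3(N+\Lambda)$. Hence,
\begin{equation}\label{eq:second}
\EE\bigl[(\widetilde\Theta-\Theta_0)^2\mathbf 1_{\mathcal G}\bigr]
\lesssim\sqrt k\,(N+\Lambda).
\end{equation}

\emph{Step 5: Truncation.}
The formula for $\widetilde\Theta$ uses only observable quantities and is also
defined outside $\mathcal G$. Let $\widehat\Theta$ be its projection onto
$[\Theta_0-k\sqrt N,\Theta_0+k\sqrt N]$. Note that
$\EE(\Theta_0-\Theta)^2\le\sum_y\Var\hat\theta_y\le\Lambda$. By
\eqref{eq:second} and \eqref{eq:bad},
\begin{align*}
\EE\bigl[|\widehat\Theta-\widetilde\Theta|\mathbf 1_{\mathcal G}\bigr]
&\le\frac{\EE[(\widetilde\Theta-\Theta_0)^2\mathbf 1_{\mathcal G}]}{k\sqrt N}
\lesssim\Gamma,\\
\EE\bigl[|\widehat\Theta-\Theta|\mathbf 1_{\mathcal G^c}\bigr]
&\le k\sqrt N\Pr(\mathcal G^c)+\sqrt{\Lambda\Pr(\mathcal G^c)}
\lesssim k^{-3}\sqrt N\lesssim\Gamma .
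\end{align*}
Together with \eqref{eq:approx}, these prove the bias bound. Finally,
\[
\EE(\widehat\Theta-\Theta)^2\lesssim
\Lambda+\sqrt k\,(N+\Lambda)+k^2N\Pr(\mathcal G^c)\lesssim\sqrt k\,(N+\Lambda),
\]
which proves the variance bound. \hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}
Write $\omega=\omega_\ell(D)$ and note that $1\le D\le L$. Because of the term
$k^{-1/3}$, we may assume that $k$ exceeds a universal constant.

\subsection{Upper Bound}
Let $K=\lceil c_0L\rceil$, where the universal constant $c_0>0$ is chosen below.
Let $I$ be the largest integer with $2^I\le\min\{D,K\}$, so that
$2^I\gtrsim D$. Let $Q_j$ be a best approximation of $\varphi$ of degree at most
$j$. For $1\le i\le I$, put $H_i=Q_{2^i}-Q_{2^{i-1}}$. Then
$|H_i|\le2E_{2^{i-1}}\le1$ on $\Delta_m$.

\emph{Step 1: Switching polynomials.}
For $1\le j\le K$ and $x\in[0,1]$, define
\[
p_j(x)=1-F_{\lceil K/j\rceil}(1-2x),\qquad
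\gamma_j(x)=\Pr\{\operatorname{Bin}(2j,p_j(x))\ge j\}.
\]
The polynomial $\gamma_j$ has degree at most $4K$, takes values in $[0,1]$, and
is divisible by $x^j$. Markov's inequality gives $\gamma_j\le2p_j$. Applied to
the second factorial moment of the number of failures, it gives
$1-\gamma_j\le4(1-p_j)^2$. With $z=K^2x$, the bounds \eqref{eq:fejer} yield
\begin{equation}\label{eq:switch}
\gamma_j(x)\le16z/j^2,\qquad1-\gamma_j(x)\le4j^4/z^2 .
\end{equation}

\emph{Step 2: Bias.}
Use Poisson sampling with intensity $nP/2$. Consider one feature value, with
expected count $\Lambda>0$ and posterior $\eta$. Put $x=1-e^{-\Lambda/(4K)}$. We
approximate $\Lambda\varphi(\eta)$ by
\[
\Psi=\Lambda\Bigl(Q_1(\eta)+\sum_{i=1}^I\gamma_{2^i}(x)H_i(\eta)\Bigr).
\]
Let $i_*$ be the largest $i\in\{0,\ldots,I\}$ with $4^i\le z$, or zero if there
is none. Since $Q_{2^{i_*}}=Q_1+\sum_{i=1}^{i_*}H_i$, \eqref{eq:switch} gives
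\[
|\Psi/\Lambda-\varphi(\eta)|\lesssim
E_{2^{i_*}}+\sum_{i=1}^{i_*}E_{2^{i-1}}\frac{16^i}{z^2}
+\sum_{i=i_*+1}^{I}E_{2^{i_*}}\frac{z}{4^i}.
\]
By definition, $E_j\le\omega D^2/j^2$ for $j\le D$. The first sum is therefore
$\lesssim\omega D^2/z$. If $i_*<I$, then $4^{i_*+1}>z$, and the remaining terms
are $\lesssim E_{2^{i_*}}\lesssim\omega D^2/z$. If $i_*=I$, they reduce to
$E_{2^I}\lesssim\omega$. Since $z\gtrsim\min\{L\Lambda,L^2\}$ and $D\le L$,
\begin{equation}\label{eq:costbias}
|\Psi-\Lambda\varphi(\eta)|\lesssim\omega\,(D^2/L+\Lambda)
=\omega\,(n/k+\Lambda).
\end{equation}

\emph{Step 3: Unbiased estimation.}
In this step, $C$ does not depend on $c_0$. Fix $i$, put $j=2^i$, and let
$Z\sim\operatorname{Poisson}(\Lambda)$ be the number of labels observed at the
feature value. Write $\gamma_j(x)=\sum_{l=0}^{4K}a_l(1-x)^l$. Since $\gamma_j$
is bounded by one on $[0,1]$, expansion in shifted Chebyshev polynomials shows
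that $\sum_l|a_l|\le C^K$. Define
\[
G(Z)=\sum_{l=0}^{4K}a_l\Bigl(1-\frac{l}{4K}\Bigr)^{Z},\qquad 0^0=1 .
\]
Then $\EE G(Z)=\gamma_j(x)$. The series
$\sum_{r\ge0}G(r)\Lambda^r/r!=e^\Lambda\gamma_j(x)$ vanishes to order $j$ at
$\Lambda=0$, so $G(r)=0$ for $r<j$. Let $A(Z)=ZG(Z-1)$, with $A(0)=0$. Then
$A(Z)=0$ for $Z\le j$, and
\begin{equation}\label{eq:A}
\EE A(Z)=\Lambda\gamma_j(x),\qquad|A(Z)|\le C^KZ,\qquad|A(Z)-a_0Z|\le C^K .
\end{equation}
The last bound uses $Z(1-1/(4K))^{Z-1}\le4K$.

Next, extend $H_i$ from $\Delta_m$ to a homogeneous polynomial of degree $j$.
With $\mathbf e_y$ denoting the standard basis vectors, its symmetric
multilinear form has the values
\[
U(y_1,\ldots,y_j)=\frac1{j!}\sum_{S\subseteq[j]}(-1)^{j-|S|}
H_i\Bigl(\sum_{l\in S}\mathbf e_{y_l}\Bigr).
\]
Hence $|U|\le2^jj^j/j!\le(2e)^j$, regardless of $m$, and $U$ has mean
$H_i(\eta)$ on $j$ independent labels. Let $\bar U$ be its average over
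$\lfloor Z/j\rfloor$ disjoint groups of observed labels, or zero if $Z<j$. Then
$A(Z)\bar U$ is unbiased for $\Lambda\gamma_j(x)H_i(\eta)$. For $Z\ge j$, we
have $\Var(\bar U\mid Z)\le C^K/Z$. By \eqref{eq:A} and the law of total
variance,
\[
\Var(A(Z)\bar U)\le C^K(1+\Lambda).
\]
Estimate $\Lambda Q_1(\eta)$ by summing $Q_1(\mathbf e_Y)$ over the observed
labels. Adding these $I+1\le K$ terms gives an unbiased estimator of $\Psi$ with
variance at most $C^K(1+\Lambda)$.

Choose $c_0$ so that $C^K\lesssim k^{1/10}$. Sum the independent estimators over
the $k$ feature values and divide by $n/2$. By \eqref{eq:costbias}, the bias is
$\lesssim\omega$. The standard deviation is
$\lesssim k^{1/20}\sqrt{k+n}/n\lesssim k^{-1/3}$. Thus
$R_n(\ell,k)\lesssim\omega+k^{-1/3}$.

\subsection{Lower Bound}
Fix $j\le D$ with $E_j>0$. Let $K=\lceil20L\rceil$ and $x_0=c_1j^2/K^2$, and
take $\sigma$ from Lemma~\ref{lem:dual}(a). By duality, there is a signed
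measure $\mu$ on $\Delta_m$ with $\|\mu\|=1$ and $\int\varphi\dif\mu=E_j$ that
annihilates all polynomials of degree at most $j$. Let $\tau$ be the image of
$(x_0/x)\,\sigma(\mathrm dx)\,\mu(\mathrm d\eta)$ under the injective map
\[
(x,\eta)\mapsto\lambda=Lx\eta\in\mathbb R_+^m .
\]
Then $\|\tau\|\le1$, and $|\lambda|:=\sum_y\lambda_y\le L$ on its support. Every
monomial in $\lambda$ of degree at most $K$ integrates to zero under $\tau$.
Degrees up to $j$ are annihilated by $\mu$, and the remaining degrees by
$\sigma$.

Complete $\tau^+$ and $\tau^-$ to probability measures $\Pi_+$ and $\Pi_-$ by
adding mass at zero. Since $\tau$ has total mass zero, $\Pi_+-\Pi_-=\tau$.
Extend $\varphi$ to $\mathbb R^m_+$ by positive homogeneity. We have
\begin{equation}\label{eq:priors}
\int|\lambda|\dif\Pi_\pm=\frac{Lx_0}{2},\qquad
\int\varphi\dif\tau\ge\frac{Lx_0E_j}{2}.
\end{equation}
Given $\lambda$, a vector $\alpha$ of independent Poisson counts has probability
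$e^{-|\lambda|}\lambda^\alpha/\alpha!$. Expand the exponential. Terms of total
degree at most $K$ cancel, so
\begin{equation}\label{eq:tv}
\sum_\alpha\Bigl|\int e^{-|\lambda|}\frac{\lambda^\alpha}{\alpha!}\dif\tau\Bigr|
\le\sum_{l>K}\frac{(2L)^l}{l!}\le2^{-K}e^{4L}\le k^{-9}.
\end{equation}

Construct a random intensity $\nu$ on $[k]\times[m]$ by drawing its first $k-1$
rows independently from $\Pi_+$, or independently from $\Pi_-$. Their expected
total mass is $(k-1)Lx_0/2\le n$ in either case. Put the mass $4n-(k-1)Lx_0/2$
on the point $(k,1)$. The total mass $|\nu|$ has mean $4n$. Both $|\nu|$ and
$B=\sum_x\varphi(\nu(x,\cdot))$ have variance at most $Ln$. For $P=\nu/|\nu|$,
we have $B_\ell(P)=B/|\nu|$, and $B\le|\nu|$ gives
\[
\Bigl|B_\ell(P)-\frac{B}{4n}\Bigr|\le\frac{\bigl||\nu|-4n\bigr|}{4n}.
\]
Let $b_\pm=\EE_\pm B/(4n)$. Using $n\ge k/L$ and \eqref{eq:priors}, we obtain
\[
\EE_\pm|B_\ell(P)-b_\pm|\lesssim L/\sqrt k,\qquad b_+-b_-\gtrsim(j/D)^2E_j .
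\]

Now observe a Poisson process with intensity $\nu$, in random order. By
Chebyshev's inequality, it has fewer than $n$ points with probability
$\lesssim L/n\lesssim L/\sqrt k$. In that case set $T=0$. Otherwise, its first
$n$ points are independent samples from $P$. Let $T$ be the output on these
points of a $[0,1]$-valued estimator with worst-case error $R$. Then
$\EE_\pm|T-b_\pm|\le R+CL/\sqrt k$, whereas \eqref{eq:tv} gives
$|\EE_+T-\EE_-T|\le k^{-8}$. Consequently, $(j/D)^2E_j\lesssim R+k^{-1/3}$.
Maximizing over $j$ completes the proof. \hfill\qedsymbol

\section{Proof of the Lower Bounds in Theorems~\ref{thm:finite}
and~\ref{thm:smooth}}\label{app:lower}
Two classes suffice, since the others may have prior zero.

\emph{A common construction.}
Suppose that $k$ is large and $n\ge kL$. Let $K=\lceil20L\rceil$ and
$z_0=\sqrt{c_1}/K$, and take $\sigma$ from Lemma~\ref{lem:dual}(b). Let $\tau$
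be the average of the measure $(z_0/z)\sigma(\mathrm dz)$ and its reflection
about zero. Complete $\tau^\pm$ to probability measures $\mu_\pm$ on $[-1,1]$ by
adding mass at zero. Their moments agree up to order $K$, and
\begin{equation}\label{eq:mu}
\int|z|\dif\mu_\pm\le z_0,\qquad\int|z|\dif\mu_+-\int|z|\dif\mu_-\ge z_0/2 .
\end{equation}

Let $X$ be uniform, and divide its range into $k$ cells of equal probability.
Let $\psi_i$ be a $[0,1]$-valued function supported on cell $i$, with
$\EE\psi_i(X)=c_\psi/k$ for a fixed $c_\psi>0$. Draw $\zeta_1,\ldots,\zeta_k$
independently from $\mu_+$, or independently from $\mu_-$, and set
\[
\Pr\{Y=1\mid X=x\}=\frac12\Bigl(1+\alpha\sum_i\zeta_i\psi_i(x)\Bigr),\qquad
\alpha=\sqrt{\frac{kL}{2n}}\le1 .
\]
Then $\Bayes=(1-\alpha c_\psi\bar\zeta)/2$, where
$\bar\zeta=k^{-1}\sum_i|\zeta_i|$. For large $k$, Chebyshev's inequality shows
that under either prior $\bar\zeta$ is within $z_0/8$ of its mean with
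probability at least $0.99$. On these events, $\bar\zeta\le2z_0$ by
\eqref{eq:mu}, and the BERs under the two priors are separated by at least
$\alpha c_\psi z_0/8\asymp\sqrt{k/(nL)}$.

Observe a Poisson sample of mean size $2n$. In one cell, let $\mathcal L_z$ be
the likelihood ratio of $\zeta_i=z$ against $\zeta_i=0$. The product formula for
Poisson processes gives $\EE_0[\mathcal L_z\mathcal L_{z'}]=e^{\gamma zz'}$,
where $\gamma=2n\alpha^2\EE\psi_i(X)^2\le L$. Since the moments match,
\[
\EE_0\Bigl(\int\mathcal L_z\dif(\mu_+-\mu_-)\Bigr)^2
\le4\sum_{l>K}\frac{L^l}{l!}\le4\cdot2^{-K}e^{2L}\le4k^{-11}.
\]
The two mixture distributions of the whole sample are thus within $k^{-4}$ in
total variation. The sample has at least $n$ points except with probability
$e^{-cn}$. Suppose an estimator had worst-case error below a sufficiently small
multiple of the separation. By Markov's inequality, it would distinguish the two
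mixtures with both error probabilities below $1/4$, which is impossible. Hence
\begin{equation}\label{eq:lb}
R_n(\mathcal P)\gtrsim\sqrt{k/(nL)}
\end{equation}
for every family $\mathcal P$ that contains the constructed distributions with
$\bar\zeta\le2z_0$.

\emph{Finite alphabets.}
Suppose first that $k$ exceeds a sufficiently large universal constant. For
$n\ge kL$, apply \eqref{eq:lb} with $\psi_i(x)=\ind{x=i}$. For $k/L\le n\le kL$,
use Theorem~\ref{thm:cost}. Bernstein's theorem states that the best degree-$j$
approximation of $|x|$ on $[-1,1]$ has error $\asymp1/j$ \cite{dl}. For the
binary $0$-$1$ loss we therefore have $\omega_\ell(D)\gtrsim1/D\ge1/L$, which
dominates $k^{-1/3}$. This gives $R_n\gtrsim1/D=\sqrt{k/(nL)}$. For $n<k/L$,
monotonicity in $n$ gives $R_n\gtrsim1$.

For bounded $k$, take $X$ constant and compare $\Pr\{Y=1\}=3/4$ with
$\Pr\{Y=1\}=3/4+c/\sqrt n$. The usual two-point bound gives
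$R_n\gtrsim n^{-1/2}$. This completes the proof of Theorem~\ref{thm:finite}.

\emph{Smooth densities.}
Let $k=J^d$ with $J=\lfloor(c\,n\log n)^{1/(2\beta+d)}\rfloor$, where $c>0$ is
small. For large $n$, we have $n\ge kL$ and $L\asymp\log n$. Let the $\psi_i$ be
translates of $\psi(J\,\cdot)$ to the grid cubes, where $\psi$ is a fixed
nonzero smooth $[0,1]$-valued function with compact support in $(0,1)^d$. Then
\[
\|\nabla_v^q\psi_i\|_1\lesssim k^{-1}\min\{1,(J|v|)^q\}\le k^{-1}(J|v|)^\beta .
\]
If $\bar\zeta\le2z_0$, it follows that
\[
\sum_y\|\nabla_v^qf_y\|_1\lesssim\alpha z_0J^\beta|v|^\beta
\lesssim\sqrt{\frac{J^{2\beta+d}}{nL}}\,|v|^\beta\lesssim\sqrt c\,|v|^\beta .
\]
For sufficiently small $c=c(\beta,d,H)$, these distributions belong to
$\mathcal N_{d,m}(\beta,H)$. Now \eqref{eq:lb} gives the lower bound of
Theorem~\ref{thm:smooth} for large $n$, and monotonicity covers the remaining
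$n$. \hfill\qedsymbol

\section{Proof of Corollary~\ref{cor:worst}}\label{app:worst}
\emph{Upper bound.}
Let $\hat\eta$ be the empirical distribution of $j$ labels drawn from $\eta$.
Then $\EE\varphi(\hat\eta)$ is a polynomial in $\eta$ of degree at most $j$. By
Hoeffding's maximal inequality over the decisions, it is within
$C\sqrt{(\log m)/j}$ of $\varphi(\eta)$. Hence
$\omega_\ell(D)\lesssim\sqrt{(\log m)/D}$. The same inequality over the at most
$m^k$ decision rules shows that the plug-in estimator achieves
\begin{equation}\label{eq:plugin}
R_n(\ell,k)\lesssim\sqrt{k(\log m)/n}.
\end{equation}
Take $n=\lceil Ak(\log m)^2/L\rceil$ with $A\ge1$. If $n\le kL$, then
$D\ge\sqrt A\log m$, and Theorem~\ref{thm:cost} gives
$R_n\lesssim A^{-1/4}+k^{-1/3}$. If $n>kL$, then $n^2\ge Ak^2(\log m)^2$, and
\eqref{eq:plugin} gives $R_n\lesssim A^{-1/4}$. It remains to choose $A$ and
$k_0$ large in terms of $\epsilon$.

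\emph{Lower bound.}
We use the subspace-averaging argument that Koiran et al.\ \cite{knp} introduced
for Simon's problem. For $b\ge2$, let the labels be the vectors
$y\in\mathbb F_2^b$ and the decisions be the nonzero vectors
$a\in\mathbb F_2^b$. Set $\ell(a,y)=\ind{\langle a,y\rangle=1}$. We claim that
\begin{equation}\label{eq:parity}
E_{b-1}\ge1/20 .
\end{equation}
Let $\eta$ be uniform on a uniformly random subspace of codimension
$l\in\{0,\ldots,b\}$. Then $\varphi(\eta)=1/2$ for $l=0$, and $\varphi(\eta)=0$
otherwise. If $y_1,\ldots,y_t$ have rank $r$, then, with $z=2^l$,
\[
\EE\prod_{i=1}^t\eta_{y_i}
=\Bigl(\frac{z}{2^b}\Bigr)^t\prod_{i=0}^{r-1}\frac{2^b/z-2^i}{2^b-2^i}.
\]
Since $r\le t$, this is a polynomial in $z$ of degree at most $t$. Averaging a
best approximation of $\varphi$ thus gives a polynomial $Q$ of degree at most
$b-1$ with $Q(1)\ge1/2-E_{b-1}$ and $|Q(2^l)|\le E_{b-1}$ for $l\in[b]$.
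Lagrange interpolation yields
\[
|Q(1)|\le E_{b-1}\sum_{l=1}^b\prod_{i\in[b]\setminus\{l\}}\frac{2^i}{|2^l-2^i|}
\le E_{b-1}\Bigl(\prod_{i\ge1}\frac1{1-2^{-i}}\Bigr)
\sum_{l\ge1}\prod_{i=1}^{l-1}\frac1{2^i-1}\le9E_{b-1},
\]
because the infinite product is below $3.5$ and the last sum is below $2.5$.
This proves \eqref{eq:parity}.

Take $b=\lfloor\log_2m\rfloor$, $j=\min\{b-1,\lfloor L/2\rfloor\}\asymp\log m$
and $n=\lceil kj^2/L\rceil$. For large $k$, this $n$ lies in the range of
Theorem~\ref{thm:cost}, and $j\le D\le2j$. Thus
$\omega_\ell(D)\ge E_j/4\ge1/80$, and $R_n(\ell,k)$ exceeds a universal
$\epsilon_0>0$. This proves the corollary.

Finally, we justify Remark~\ref{rem:range}. Let $n=Ak\log k$ with $A\ge1$, so
that $D=\sqrt A\,L$, and use the same cost matrix with $b=\lfloor D\rfloor+1$.
By \eqref{eq:parity}, $\omega_\ell(D)\ge1/80$, whereas \eqref{eq:plugin} gives
$R_n(\ell,k)\lesssim A^{-1/4}$. The equivalence in Theorem~\ref{thm:cost}
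therefore fails when both $A$ and $k$ tend to infinity. \hfill\qedsymbol

\end{document}
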